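# Virial expansion of the Instantaneous Normal Modes spectrum: convergence for soft spheres, and its breakdown in one-dimensional mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** *We expand in powers of the density ρ the spectrum of the Hessian of soft spheres, $V=r^{-m}$, in dimension $d<m$, keeping all correlations. At low density the series converges to the exact spectrum, which is analytic, for $|\lambda|$ above a constant times $\rho^{(m+2)/d}$. For one-dimensional mixtures of two masses we prove a matching lower bound. For all but an arbitrarily small fraction of compositions, the series of the resolvent diverges below a constant times this scale. At infinite temperature so does the series of the spectrum itself.*

The short-time motion of a liquid is governed by the curvature of its potential energy at typical equilibrium configurations. The eigenvectors of the Hessian are known as Instantaneous Normal Modes (INM), and their spectrum $D(\lambda)$ is the basic input of a large body of work on liquid dynamics [1]. It is hard to compute, because the entries of the Hessian are functions of the same positions and are thus strongly dependent.

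The early analytic theories used a Gaussian closure [2]. Cavagna, Giardina and Parisi [3] dispensed with it for soft spheres in one dimension. They treated the couplings of different pairs as independent, kept the lowest virial order of the pair correlation, and solved the resulting random matrix problem. Both approximations are motivated by low density. One would therefore like to correct them order by order in ρ, and to know how much of the spectrum can be reached in this way.

This letter addresses that question. We show that, at low density and in any dimension $d<m$, the calculation can be carried to all orders. The series converges pointwise for $|\lambda|\gtrsim\rho^{(m+2)/d}$, on both the stable and the unstable branch. We then show by an example that this scale is a true barrier. The example is the one-dimensional liquid of [3] with two isotopes, at a typical composition. The barrier is proved at every temperature for the resolvent, and at infinite temperature for $D(\lambda)$ pointwise.

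Formal density expansions for matrices of this kind go back to the theory of excitation transfer [4] and to Euclidean random matrices [5], and an approximate low density spectrum for exponential couplings was obtained in [6]. Limiting spectra have been constructed rigorously for Euclidean matrices on independent points [7] and for the independent-pair ensemble [8]. The closest rigorous results we know concern other models. They are asymptotic expansions in the impurity concentration for Schrödinger operators [9], and analyticity of the density of states for the strongly disordered Anderson model [10] and in the tails of Lévy matrices [11]. To our knowledge, neither convergence nor divergence had been proved for the spectrum of a liquid. We borrow the forest formula [12], Ruelle's estimates [13], complex scaling [14], and Hartogs' idea of studying a radius of convergence as a function of a parameter [15].

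We consider particles in a cube $\Lambda\subset\mathbb R^d$ with energy $H=\sum_{k<l}V(x_k-x_l)$, where $V(r)=|r|^{-m}$ and $m>d$. Their positions follow the grand canonical distribution with free boundary conditions, activity ζ and inverse temperature $\beta\ge0$. Independently of everything else, each particle has mass $\mu>1$ with probability ξ, and mass 1 otherwise. The one-component liquid is $\xi=0$.

Let $\mathbf A$ be the Hessian of $H$, $\mathbf M$ the diagonal matrix of masses, and $\mathbf B=\mathbf M^{-1/2}\mathbf A\mathbf M^{-1/2}$. The spectrum and its resolvent are defined by
$$
\int\phi\,dD=\lim_{\Lambda\uparrow\mathbb R^d}\frac{\langle{\rm Tr}\,\phi(\mathbf B)\rangle}{d\,\langle N\rangle},\qquad G(z)=\int\frac{dD(\lambda)}{\lambda-z},\tag{1}
$$
for bounded continuous φ. The density is $\rho=\lim\langle N\rangle/|\Lambda|$. The existence of these limits at small activity will be part of the proof. We write
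$$
b=\frac m{m+2},\qquad c=\frac d{m+2},\qquad \ell=|\beta|^{d/m},
$$
so that ℓ is the excluded volume, up to a constant. The constants $C_0$ and $C$ below depend only on $d$ and $m$.

We have $\mathbf B=\sum_{k<l}\mathbf B_{kl}$, where $\mathbf B_{kl}$ is symmetric, acts only on the coordinates of particles $k$ and $l$, and satisfies
$$
\|\mathbf B_{kl}\|\le w_{kl}=w(x_k-x_l),\qquad w(r)=2m(m+1)|r|^{-m-2}.
$$
We use two kinds of test functions, each with two numbers η and $K$:

- $\phi(\lambda)=e^{it\lambda}$ with $t$ real, any $\eta>0$, and $K=e^{|t|\eta/2}$.
- $\phi(\lambda)=1/(\lambda-z)$ with $\eta={\rm Im}\,z>0$ and $K=2/\eta$. For $d=1$ all $\mathbf B_{kl}$ are positive semidefinite, and we may take $\eta={\rm dist}(z,[0,\infty))$ instead.

In both cases, for all $\sigma_{kl}\in[0,1]$ and complex matrices $\mathbf W$,
$$
\Big\|\phi\Big(\sum\sigma_{kl}\mathbf B_{kl}+\mathbf W\Big)\Big\|\le K\qquad\text{if }\|\mathbf W\|\le\eta/2,\tag{2}
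$$
and the dependence on $\mathbf W$ is analytic.

Our first task is to bound the irreducible contribution of a group of particles. Fix particles $0,\dots,n$, with $x_0=0$ and given masses. For $S\subset\{1,\dots,n\}$ define
$$
h_S=\frac1d\,{\rm tr}\Big[\phi\Big(\sum_{k<l\in S\cup\{0\}}\mathbf B_{kl}\Big)\Big]_{00},\qquad u_n=\sum_S(-1)^{n-|S|}h_S,\tag{3}
$$
where $[\,\cdot\,]_{00}$ is the $d\times d$ block of particle 0. The couplings are not integrable at short distance, so only the weak ones can be expanded. Call a pair *strong* if $w_{kl}\ge\eta$, and call *clumps* the connected components of the graph of strong pairs on all $n+1$ particles. The clumps do not depend on $S$. For each two distinct clumps, multiply all couplings between them by a common variable in $[0,1]$.

The forest formula [12] states that a smooth function $h$ of variables indexed by the pairs of a finite set obeys
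$$
h(1,\dots,1)=\sum_{F}\int_{[0,1]^F}dy\,\Big(\prod_{e\in F}\partial_e\Big)h\big(\sigma^F(y)\big).
$$
The sum is over forests on the set. The value of $\sigma^F(y)$ on a pair is the least $y_e$ along the path joining that pair in $F$, and is zero if there is no path.

Apply this formula to each $h_S$, on the set of clumps. If $F$ is not connected, choose a particle outside the component of particle 0. The term of $F$ is the same whether or not this particle belongs to $S$, so it cancels in (3). Only spanning trees of the clumps remain.

Each derivative is a sum of derivatives with respect to the multipliers $\sigma_{kl}$ of single weak pairs. The remaining terms are thus indexed by sets $F'$ of weak pairs that join the clumps into a tree. Fix a spanning tree of strong pairs inside each clump. Adding these to $F'$ gives a tree $T$ on $\{0,\dots,n\}$, which determines $F'$. Root $T$ at 0, and let $k_j$ be the number of children of $j$.

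For each pair $e\in F'$, with parent $j$, let $\sigma_e$ vary in a complex disc of radius $\eta/(4k_jw_e)$ about its value. The perturbation due to the pairs with parent $j$ has norm at most $\eta/4$. The perturbations belonging to different parents at even depth act on disjoint sets of particles, and the same holds at odd depth. The total norm is therefore at most $\eta/2$. By (2) and Cauchy's inequality, the mixed derivative is at most $K\prod_{e\in F'}(4k_jw_e/\eta)$ in modulus. Summing over the $2^n$ sets $S$, we get
$$
|u_n|\le K\,8^n\sum_T\ \prod_{j}k_j^{k_j}\prod_{e\in T}\min(1,w_e/\eta).\tag{4}
$$

The last product integrates to $v^n$, where $v=\int\min(1,w(r)/\eta)\,dr$ is a constant times $\eta^{-c}$. By Cayley's formula, the number of trees with given $k_0,\dots,k_n$ is $(n-1)!\,k_0/\prod k_j!\le n!/\prod k_j!$. There are at most $4^n$ sequences with $\sum k_j=n$, and $k^k/k!\le e^k$. Hence, for any masses,
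$$
\frac1{n!}\int|u_n|\,dx_1\cdots dx_n\le K\,(32e\,v)^n.\tag{5}
$$

We now perform the equilibrium average. We shall need complex temperatures with ${\rm Re}\,\beta\ge0$, so we recall Ruelle's argument [13] in that generality. The Mayer function $f=e^{-\beta V}-1$ satisfies $|1+f|\le1$ and $|f|\le\min(2,|\beta|V)$. The integral $I$ of this last bound is a constant times ℓ.

Let $\varphi(X|Y)$ be the sum of $\prod f$ over all graphs on $X\cup Y$ in which every point of $Y$ is connected to $X$. In particular $\varphi(X|\emptyset)=e^{-\beta H(X)}$, and $\varphi(\emptyset|Y)=0$ unless $Y$ is empty. Remove a point $x$ from $X$, leaving $X'$, and let $S$ be its set of neighbours in $Y$. This gives
$$
\varphi(X|Y)=\prod_{x'\in X'}\big(1+f(x-x')\big)\sum_{S\subset Y}\ \prod_{y\in S}f(x-y)\ \varphi(X'\cup S\,|\,Y\setminus S).
$$
For $|X|=j$ and $|Y|=k$, induction on $j+k$ yields
$$
\frac1{k!}\int|\varphi(X|Y)|\,dY\le e^j(eI)^k,\tag{6}
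$$
because $\sum_{i\le k}(I^i/i!)\,e^{j-1+i}(eI)^{k-i}\le e^j(eI)^k$. For real β and $e\zeta I<1$, the $j$-point correlation function in Λ is $\sum_k(\zeta^{j+k}/k!)\int_{\Lambda^k}\varphi(X|Y)\,dY$ [13].

By Möbius inversion of (3), the contribution of one particle to $d^{-1}{\rm Tr}\,\phi(\mathbf B)$ is the sum of $u_{|S|}$ over all sets $S$ of other particles. We average this identity, divide by $|\Lambda|$, and let Λ grow. Writing $\bar u_j$ for the average of $u_j$ over the masses, we obtain
$$
\rho\int\phi\,dD=\sum_{n\ge0}a_n\zeta^{n+1},\qquad a_n=\sum_{j+k=n}\frac1{j!\,k!}\int\bar u_j\,\varphi(0,x_1,\dots,x_j|Y)\,dx\,dY.\tag{7}
$$
By (5) and (6),
$$
|a_n|\le3K\,\big[C_0(\ell+\eta^{-c})\big]^n,\tag{8}
$$
and the same bound holds with absolute values inside the integrals. Dominated convergence thus justifies (7) when $C_0\zeta(\ell+\eta^{-c})<1$. For $\phi=e^{it\lambda}$ we may take η as large as we like, and the limit is continuous in $t$. By Lévy's continuity theorem, $D$ exists as a probability measure at small activity.

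The estimate (8) degenerates as $z$ approaches the real axis, so it does not yet give $D(\lambda)$. Here the homogeneity of the potential enters. Denote by $a_n(z;\beta)$ the coefficient for the resolvent. By (4) and the bound on $f$, it is analytic for ${\rm Im}\,z>0$ and ${\rm Re}\,\beta>0$, and continuous up to $\beta=0$. Dilating all positions by $\tau^{-1/(m+2)}$ multiplies $\mathbf B$ by τ and $H$ by $\tau^b$. Therefore, for $\tau>0$ and $\beta\ge0$,
$$
a_n(i\tau;\beta)=\tau^{-1-cn}\,a_n(i;\beta\tau^b).\tag{9}
$$
The right-hand side is analytic for $|\arg\tau|<\min(\pi,\pi/2b)$. Since $b<1$, the corresponding sector Σ of $z=i\tau$ contains the upper half plane *and both real half axes*. Thus (9) continues $a_n$ to Σ. Applying (8) at $z=i$, and using $bd/m=c$, we find
$$
|a_n(z;\beta)|\le\frac6{|z|}\,\big[C_0(\ell+|z|^{-c})\big]^n,\qquad z\in\Sigma.\tag{10}
$$
This is (8) with ${\rm Im}\,z$ replaced by $|z|$.

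It remains to eliminate the activity. If $\beta=0$, then $\rho=\zeta$. Otherwise, (7) and (8) with $\phi=1$ and $\eta\to\infty$ give $|\rho/\zeta-1|\le3/7$ for complex $|\zeta|\le1/(8C_0\ell)$. Put $C=16C_0$. By Rouché's theorem there is an analytic inverse $\zeta(\rho)$ for $C|\rho|\ell<1$, with $|\zeta|\le2|\rho|$. This is the activity at which we take the liquid.

The function $(\zeta/\rho)\sum a_n\zeta^n$ is then analytic in ρ, and bounded by $7K$, on the disc $C|\rho|(\ell+\eta^{-c})<1$. Its Taylor series is the virial series. For the resolvent we call its coefficients $G_n(z)$. Each $G_n$ equals $a_n$ plus a combination of $a_0,\dots,a_{n-1}$ whose coefficients are independent of $z$ and ξ.

By (10), the disc and the bound remain valid with $\eta=|z|$ throughout Σ. At fixed ρ, the sum of the virial series is thus analytic on the part of Σ where $C\rho(\ell+|z|^{-c})<1$. It equals $G(z)$ on the imaginary axis, and hence on all of this region in the upper half plane. Cauchy's inequality and Stieltjes inversion give our first result.

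**Theorem 1.** *Let $m>d\ge1$, $\beta\ge0$ and $C\rho\ell<1$, with any μ and ξ. Then the spectrum $D$ exists, and:*

*(a) On the set of real $\lambda\ne0$ where $\theta=C\rho(\ell+|\lambda|^{-c})<1$, it has the real analytic density*
$$
D(\lambda)=\sum_{n\ge1}\rho^nD_n(\lambda),\qquad D_n=\frac1\pi\,{\rm Im}\,G_n,\qquad \rho^n|G_n(\lambda)|\le\frac{14\,\theta^n}{|\lambda|}.\tag{11}
$$
*On the same set, $G(\lambda+i0)=\sum_{n\ge0}\rho^nG_n(\lambda)$.*

*(b) For every real $t$, the Fourier transform $\int e^{it\lambda}dD$ is the sum of its virial series.*

When $C\rho\ell\le1/2$, part (a) covers all $|\lambda|>(2C\rho)^{(m+2)/d}$. A localization edge lying in this range would leave no singularity in $D$. For the one-component liquid, the first term is the spectrum of an isolated pair,
$$
D_1(\lambda)=\frac1{2d}\int d^dr\ e^{-\beta V}\big[\delta(\lambda-2V'')+(d-1)\,\delta(\lambda-2V'/|r|)\big].
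$$
For $d=1$ this reads $\rho D_1=q(\lambda/2)/4$, where $q(J)=\rho\int dr\,e^{-\beta V}\delta(J-V'')$ is the distribution of couplings from which [3] starts.

We now ask whether the restriction on λ is a defect of our estimates. To prove divergence we need a lower bound on $G_n$, which is a sum of many terms of both signs. The masses allow us to isolate a part of it in which nothing cancels.

Let $d=1$, $n\ge1$ and $z=-s$ with $s>0$. Put $\mathbf R=(\mathbf A+s\mathbf M)^{-1}$, so that $[(\mathbf B+s)^{-1}]_{00}=M_0R_{00}$. The matrix $\mathbf A+s\mathbf M$ is strictly diagonally dominant, with negative off-diagonal entries. Its Neumann series about the diagonal converges and has nonnegative terms, so all $R_{kl}$ are positive.

The average $\bar u_j$ is a polynomial in ξ of degree at most $j+1$. Hence $G_n(-s)$ is a real polynomial in ξ of degree at most $n+1$. Its coefficient of $\xi^{n+1}$, which we call $\gamma_n(s)$, comes only from the term $j=n$, $k=0$ of (7).

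Let $\Delta_k$ denote the difference between $M_k=\mu$ and $M_k=1$, and set $\Delta=\Delta_0\cdots\Delta_n$. The coefficient of $\xi^{n+1}$ in $\bar u_n$ is $\Delta u_n$. Now Δ annihilates every term of (3) from which a particle is missing. Therefore
$$
\gamma_n(s)=\frac1{n!}\int e^{-\beta H}\,\Delta[M_0R_{00}]\ dx_1\cdots dx_n,\tag{12}
$$
where $H$ and $\mathbf R$ refer to the $n+1$ particles. The integral converges absolutely by (5). By relabelling and translation invariance, we may replace $M_0R_{00}$ with
$$
\frac{{\rm Tr}\,\mathbf M\mathbf R}{n+1}=\frac{\partial_s\ln\det(\mathbf A+s\mathbf M)}{n+1}.
$$

Differentiating the logarithm of the determinant once in each mass gives
$$
\Phi(s;x)\equiv(-1)^n\Delta\ln\det(\mathbf A+s\mathbf M)=s^{n+1}\int_{[1,\mu]^{n+1}}dM\ \sum_{\pi}R_{0\pi_1}R_{\pi_1\pi_2}\cdots R_{\pi_n0},\tag{13}
$$
where π runs over the permutations of $1,\dots,n$. *Every term is positive.* Since $\Phi(s;x)=\Phi(1;s^cx)$, we have
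$$
L_n(s)\equiv\frac1{(n+1)!}\int e^{-\beta H}\Phi\,dx=\frac{s^{-cn}}{(n+1)!}\int e^{-\beta s^bH(y)}\,\Phi(1;y)\,dy.\tag{14}
$$
As $s\to\infty$, $\Phi\to0$ pointwise, because $\ln\det(\mathbf A+s\mathbf M)=\sum_k\ln(sM_k)+o(1)$. By (5), $\int|\partial_s\Phi|\,dx=O(s^{-1-cn})$. Fubini's theorem then shows that $L_n$ is finite and that $L_n'=(-1)^n\gamma_n$. The last integral in (14) is nonincreasing in $s$, so
$$
s\,|\gamma_n(s)|\ge cn\,L_n(s).\tag{15}
$$

By positivity, we may bound $L_n$ using only chains, that is, configurations $y$ whose $n$ consecutive gaps lie in $[1,2]$. Each of the $(n+1)!$ orderings of the particles contributes unit volume. On a chain:

- the energy is at most $nm/(m-1)$;
- the diagonal entries of $\mathbf A+\mathbf M$ are at most $Q=\mu+3m(m+1)$;
- neighbours are coupled by at least $J_*=m(m+1)2^{-m-2}$.

A single term of the Neumann series shows that $R_{kl}\ge Q^{-1}(J_*/Q)^j$ when $k$ and $l$ are $j$ places apart. In (13) keep only the cycle that runs along the chain and jumps back from its end to its beginning. Its product is at least $Q^{-n-1}(J_*/Q)^{2n}$. For $\beta s^b\le1$ we conclude that
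$$
s\,|\gamma_n(s)|\ge cn\,\frac{\mu-1}{Q}\,\big(\kappa s^{-c}\big)^n,\qquad\kappa=\frac{(\mu-1)J_*^2}{Q^3}\,e^{-m/(m-1)}.\tag{16}
$$
This bound holds at every order, and it has the same form as the upper bound in (11).

A polynomial with a large leading coefficient can be small only on a short set. Precisely, Pólya's theorem [16] implies that, for a real polynomial $P$ of degree $k$ with leading coefficient γ, the real set $\{|P|\le\delta\}$ has length at most $4(\delta/|\gamma|)^{1/k}$.

Given $\epsilon>0$, put $\rho_1=4s^c/(\kappa\epsilon)$ and $E_n=\{\xi:\rho_1^n|G_n(-s)|\le1\}$. By (16), $\limsup|E_n|\le\epsilon$. If the virial series converges at some $\rho>\rho_1$, then ξ belongs to all but finitely many $E_n$. By Fatou's lemma, such ξ form a set of length at most ε. The same argument applies along any infinite subsequence of orders.

At $\beta=0$ we can pass to the spectrum itself. By (9), $G_n(z)=G_n(-1)(-z)^{-1-cn}$, and therefore
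$$
D_n(\lambda)=-\frac{\sin\pi cn}{\pi}\,G_n(-1)\,\lambda^{-1-cn},\qquad\lambda>0.
$$
Since $c<1/3$, there are infinitely many $n$ with $|\sin\pi cn|\ge1/2$. Using this subsequence, with $s=1$, completes the proof of our second result.

**Theorem 2.** *Let $d=1$, $m>1$, $\mu>1$ and $\epsilon>0$, and let κ be given by (16).*

*(a) Fix $\beta\ge0$ and $s>0$ with $\beta s^b\le1$. For every composition $\xi\in[0,1]$ outside a set of length at most ε, which may depend on β and $s$, the virial series of $G(-s)$ diverges for*
$$
\rho>\frac4{\kappa\epsilon}\,s^{1/(m+2)}.
$$

*(b) Let $\beta=0$. For every ξ outside a set of length at most ε, independent of ρ and λ, the series (11) for $D(\lambda)$ diverges whenever*
$$
0<\lambda<(\kappa\epsilon\rho/4)^{m+2}.
$$

The condition $\beta s^b\le1$ means $\ell\le s^{-c}$. Under it, Theorem 1 gives convergence for $\rho<s^{1/(m+2)}/(2C)$. The two theorems thus determine the radius of convergence up to a constant factor.

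At $\beta=0$, the series for $\lambda D(\lambda)$ is a power series in $\rho\lambda^{-c}$. For almost every composition there is therefore a sharp threshold $\lambda_*(\xi)\rho^{m+2}$, with $0<\lambda_*(\xi)<\infty$, above which it converges and below which it diverges.

Lowering the density does not reduce the fraction of modes below this threshold, because at $\beta=0$ the whole spectrum scales as $\rho^{m+2}$. That fraction is also positive. Indeed, for any $\delta>0$ a particle has $B_{00}<\delta$ with probability bounded away from zero, uniformly in Λ. By Markov's inequality, at least half of its spectral weight then lies in $[0,2\delta]$.

Theorem 2 does not tell us whether the particular composition $\xi=0$ is exceptional. For the one-component liquid we can prove a weaker statement, valid in every dimension and at every temperature: the singularity $|z|^{-1-cn}$ allowed by (10) is attained at infinitely many orders. By (9) and continuity at $\beta=0$,
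$$
\tau^{1+cn}G_n(i\tau;\beta)\to G_n(i;0)\qquad(\tau\to0).
$$
Suppose that only finitely many of these limits were nonzero. At $\beta=0$, the function $\tau G(i\tau)$ would then be a polynomial in $\tau^{-c}$ for large τ, and by analyticity for all $\tau>0$. Its modulus is at most one, so it would be constant. This contradicts $D_1\ne0$.

To summarize, the low density computation of the INM spectrum of soft spheres can be made exact, with geometric convergence, down to eigenvalues of order $\rho^{(m+2)/d}$. For typical one-dimensional mixtures, in the sense of Theorem 2, adding virial orders cannot take it beyond this scale. The softer modes are still determined by the virial coefficients, but by Theorem 1(b) one should sum the series for the Fourier transform first and invert it afterwards. We have not proved divergence for the one-component liquid, for $d\ge2$, or pointwise in λ at finite temperature. In $d\ge2$ the unstable directions destroy the positivity of (13), and a different lower bound will be needed.

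---

[1] T. Keyes, J. Phys. Chem. A **101**, 2921 (1997).

[2] T.-M. Wu and R. F. Loring, J. Chem. Phys. **97**, 8568 (1992); Y. Wan and R. M. Stratt, J. Chem. Phys. **100**, 5123 (1994).

[3] A. Cavagna, I. Giardina and G. Parisi, Phys. Rev. Lett. **83**, 108 (1999), cond-mat/9903155; see also cond-mat/9910289.

[4] S. W. Haan and R. Zwanzig, J. Chem. Phys. **68**, 1879 (1978); C. R. Gochanour, H. C. Andersen and M. D. Fayer, J. Chem. Phys. **70**, 4254 (1979).

[5] M. Mézard, G. Parisi and A. Zee, Nucl. Phys. B **559**, 689 (1999), Sec. IV.

[6] A. Amir, Y. Oreg and Y. Imry, Phys. Rev. Lett. **105**, 070601 (2010).

[7] C. Bordenave, Random Struct. Algorithms **33**, 515 (2008).

[8] A. Campbell and S. O'Rourke, arXiv:2210.07927.

[9] F. Klopp, Random Oper. Stochastic Equations **3**, 315 (1995).

[10] F. Constantinescu, J. Fröhlich and T. Spencer, J. Stat. Phys. **34**, 571 (1984).

[11] S. Belinschi, A. Dembo and A. Guionnet, Commun. Math. Phys. **289**, 1023 (2009).

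[12] D. C. Brydges and T. Kennedy, J. Stat. Phys. **48**, 19 (1987); A. Abdesselam and V. Rivasseau, hep-th/9409094.

[13] D. Ruelle, *Statistical Mechanics: Rigorous Results* (Benjamin, New York, 1969), Chap. 4.

[14] J. Aguilar and J. M. Combes, Commun. Math. Phys. **22**, 269 (1971).

[15] F. Hartogs, Math. Ann. **62**, 1 (1906).

[16] G. Pólya, Sitzungsber. Preuss. Akad. Wiss., 228 (1928); see M. Aigner and G. M. Ziegler, *Proofs from THE BOOK* (Springer), chapter "A theorem of Pólya on polynomials".
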